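\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XCal}{\mathcal{X}}
\newcommand{\FCal}{\mathcal{F}}
\newcommand{\PCal}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\begin{center}
{\bf\LARGE The Price of Adaptivity for Uncoupled Learning \\[.15cm]
in Large Strongly Monotone Games \\[.25cm] with Noisy Gradient Feedback}

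\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a $\beta$-strongly monotone game with unbiased gradient feedback of joint norm at most $G$, online gradient descent (OGD) tuned to $\beta$ has mean squared error $O(G^2/(\beta^2t))$ at every round $t$, whatever the number of agents. Jordan, Lin and Zhou remove the need to know $\beta$, at the cost of logarithmic factors and a term exponential in a power of $1/\beta$. We prove that such a term is unavoidable in their feedback model, where the noise may vary across rounds and agents. The proof covers all uncoupled dynamics with independent private randomness whose guarantee holds at every round. For $N\ge T^2$ agents, the smallest factor by which such dynamics exceed the tuned bound, uniformly over $\beta$ and $t\le T$, is $\Theta((T/\log^2T)^{1/3})$, even when $G$ is known. It is attained by OGD with a fixed guess for $\beta$. In contrast, $O(\log^2T)$ one-bit broadcasts from a coordinator who monitors the joint action reduce this factor to $O(\log^2T)$. For $N\ge T^3$, a polynomial lower bound persists in common-interest games, and hence for all coordinate-wise methods in stochastic strongly convex minimization. Finally, we show that near-optimal convergence at every round forces an exponential term in the adversarial regret as well.
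\end{abstract}

\section{Introduction}
Learning in a game from gradient feedback proceeds as follows.
\begin{enumerate}
\item In round $t$, each of $N$ agents selects an action $x_i^t$ from a compact convex set $\XCal_i$, using only her own past observations and her own random bits.
\item She then observes $\xi_i^t$, an unbiased estimate of the gradient of her cost at the joint action $x^t$. The joint feedback vector $\xi^t$ has second moment at most $G^2$.
\end{enumerate}
Dynamics of this kind are called \emph{uncoupled}. They are judged in two ways. An agent who faces an arbitrary sequence of costs $f_1,\dots,f_T$ wants small regret,
\[
\text{Regret}(T)=\sum_{t=1}^T f_t(x^t)-\min_{x}\sum_{t=1}^T f_t(x).
\]
When all agents learn in a fixed game, the joint action should approach the Nash equilibrium $x^\star$.

Online gradient descent (OGD) with step size $1/(\beta t)$ does well on both counts. Its regret is $O(G^2\log T/\beta)$ for $\beta$-strongly convex costs \citep{HAK}. In a $\beta$-strongly monotone game it satisfies
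\begin{equation}\label{eq:tuned}
\EE\|x^t-x^\star\|^2=O\!\left(\frac{G^2}{\beta^2t}\right)\qquad\text{for every }t,
\end{equation}
with a constant that does not depend on $N$ \citep{Zhou}. The modulus $\beta$, however, is a property of the whole game, and no agent can be expected to know it.

\citet{JLZ} therefore asked for one algorithm that has both guarantees and uses no problem parameters. Their algorithm, \textsf{AdaOGD}, multiplies the step size $1/t$ by a random factor of order $\log T$. It has regret $O(\log^2T)$ and error $O(\log^3T/T)$ for each fixed $\beta$. Both bounds contain a term $\exp(\Theta(1/(\beta^2\log T)))$, so both are vacuous when $\beta\ll1/\log T$. In effect, the algorithm guesses that $\beta$ is about $1/\log T$ and never consults the feedback. Since a single learner can adapt to unknown curvature at little cost in regret, one expects that a better algorithm would remove this term. \emph{Can uncoupled agents who do not know $\beta$ attain \eqref{eq:tuned} up to logarithmic factors, or at least with a polynomial dependence on $1/\beta$?}

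We show that they cannot. However they use their feedback, their worst-case behavior in large games is that of OGD with a step-size schedule fixed in advance.

\subsection{Related Work}
The closest work is that of \citet{JLZ}, whose model we use. Other last-iterate guarantees for no-regret learners, in games that are only monotone, are given by \citet{CZ} for exact feedback and by \citet{KA} for noisy feedback. The study of what uncoupledness rules out begins with \citet{HM}. \citet{Fiegel} study its effect on last-iterate rates in zero-sum games with bandit feedback.

For a single learner, regret bounds that adapt to unknown curvature are due to \citet{EK} and \citet{WLZ}, among others. Near-optimal accuracy of a returned point without knowledge of the modulus is obtained by \citet{JN} and \citet{CH22} for minimization, and by \citet{JiLan} for variational inequalities. These results do not concern every action played by uncoupled agents.

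On the negative side, \citet{NJLS} observed that OGD converges at an arbitrarily slow polynomial rate when the modulus is overestimated, and \citet{Ge} proved limits on the anytime performance of step-size schedules. Our main theorem extends the first observation from OGD to all uncoupled dynamics. \citet{CH24} defined the price of adaptivity in stochastic convex optimization and proved polynomial lower bounds when the distance to the optimum and the gradient bound are both unknown; see also \citet{AK} and \citet{KJ}. Their bounds apply to centralized methods. Ours holds with $G$ and the domain known, in a setting where a coordinator pays only logarithmic factors.

Several ingredients of our proofs come from elsewhere. Hiding a bias behind a rare large observation is a standard device, used for instance by \citet{CH24}. Chains that must be discovered one link at a time go back to \citet{NY}, and we protect them with random directions and flat regions as \citet{WS} do. The decay of a signal through noisy layers is in the spirit of \citet{ES} and \citet{PW}. Our coordinated algorithm sets its step size from the distance traveled, following \citet{CH22} and \citet{DoG}.

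\subsection{Our Contributions}
Our lower bounds make one assumption on the dynamics: they work in the trivial game in which each agent minimizes $x_i^2/2$ over $[-1,1]$. Suppose that the error in this game is at most $\eps_tG^2$ at each round $t\le T$, for all admissible noise (Definition~\ref{def:accurate}). We construct, for every $\beta\le1/16$ and sufficiently many agents, a $\beta$-strongly monotone game with a $2$-Lipschitz gradient field and bounded i.i.d.\ noise in which
\begin{equation}\label{eq:informal}
\min_{t\le T}\|x^t-x^\star\|^2\ \ge\ \frac N{32}\exp\Big(-C\beta\Big(\log(2T)+\sum_{t\le T}\eps_t\Big)\Big)
\end{equation}
with probability at least $1/2$ (Theorem~\ref{thm:main}). For $\eps_t\ge1/t$ this is, up to the constant $C$, the rate at which OGD with step sizes $\eps_t$ forgets its initial point. We then prove the following.
\begin{enumerate}
\item \textbf{The exact price.} For $N\ge T^2$, the best uniform overhead over \eqref{eq:tuned} is $\Theta((T/\log^2T)^{1/3})$. If the agents know that $\beta\ge1/\kappa$, with $\kappa\le T^{1/4}$, it is $\Theta(\kappa)$ (Theorem~\ref{thm:price}).
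\item \textbf{The exponential terms are necessary.} A parameter-free learner whose error is $O(\log^aT/t)$ at every round must have a constant of size $\exp(\Omega(\beta^{-1/a}))$, even if an arbitrary polynomial factor in $N$ is allowed. The exponent $1/a$ is sharp, and $a=0$ is impossible. Any polylogarithmic regret bound for this learner has a constant of the same size (Corollary~\ref{cor:exp}).
\item \textbf{Minimization is hard too.} For $N\ge T^3$, the overhead is $\Omega((T/\log^4T)^{1/5})$ when all agents share one smooth, strongly convex cost (Theorem~\ref{thm:potential}).
\item \textbf{Coordination removes the obstacle.} If $G$ and the diameter are known, OGD with a common step size that is adjusted by $O(\log^2T)$ broadcast bits has overhead $O(\log^2T)$ (Theorem~\ref{thm:shared}).
\end{enumerate}
The reason for \eqref{eq:informal} is simple. An agent who sees a short run of feedback pointing one way cannot rule out that it is skewed noise, so she must respond slowly. A coordinator pays for such caution once for the whole population. Uncoupled agents pay for it one after another, and a game of modulus $\beta$ can carry a signal through $1/\beta$ layers of agents.

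\section{Single-Agent Online Learning under Strongly Convex Costs}\label{sec:SA}
In this section, we show that accuracy in a trivial game limits how fast a learner can respond to its feedback. A regret lower bound follows.

\subsection{Basic Definitions and Notations}
A game has compact convex action sets $\XCal_i$ and costs $u_i$ on $\XCal=\prod_i\XCal_i$. Its gradient field $v=(\nabla_{x_i}u_i)_{i\le N}$ is continuous, and $D$ denotes the Euclidean diameter of $\XCal$. The game is \emph{$\beta$-strongly monotone} if $\langle v(x)-v(x'),x-x'\rangle\ge\beta\|x-x'\|^2$ on $\XCal$. It then has a unique Nash equilibrium $x^\star$, and $\langle v(x),x-x^\star\rangle\ge\beta\|x-x^\star\|^2$.

A \emph{learner} for agent $i$ chooses $x_i^t$ as a measurable function of $\xi_i^1,\dots,\xi_i^{t-1}$ and a random seed. A \emph{profile} consists of $N$ learners with independent seeds. The learners may differ from one another, may depend on $N$ and $T$, and have unlimited memory and computing power.

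Let $\FCal_t$ be generated by the seeds and all feedback before round $t$. Feedback is always unbiased: $\EE[\xi^t\mid\FCal_t]=v(x^t)$. It is \emph{$G$-admissible} if $\|v\|\le G$ on $\XCal$ and $\EE[\|\xi^t\|^2\mid\FCal_t]\le G^2$. It is \emph{$G$-bounded} if in addition $\|\xi^t\|\le G$ almost surely. Admissibility implies $\beta D\le2G$.

In all lower bounds $\XCal=[-1,1]^N$, so that $D=2\sqrt N$. The \emph{reference game} has $u_i(x)=x_i^2/2$, and therefore $v(x)=x$, $\beta=1$ and $x^\star=0$.

\begin{definition}\label{def:accurate}
Let $\eps=(\eps_1,\dots,\eps_T)$. A profile is \emph{$\eps$-accurate} if at least one of the following holds.
\begin{itemize}
\item[\textnormal{(A)}] \textnormal{(Known $G$.)} We have $N\ge T^2$. With $G=9\sqrt N$, the profile satisfies $\EE\|x^t\|^2\le\eps_tG^2$ for all $t\le T$ in the reference game, under every $G$-bounded feedback.
\item[\textnormal{(B)}] \textnormal{(Unknown $G$.)} Each learner, run alone in the one-agent reference game, satisfies $\EE(x^t)^2\le\eps_tG^2$ for all $t\le T$, for every $G\ge2$ and every $G$-admissible feedback.
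\end{itemize}
\end{definition}
Dividing actions and gradients by $\sqrt N$ turns (A) into a setting with $D=2$, $G=9$ and the same modulus. \textsf{AdaOGD} satisfies (B) with $\eps_t=O(\log^3T/t)$: its guarantee is stated for $t=T$, but the proof applies to every $t\le T$.

Throughout, $\zeta_i^t$ are i.i.d.\ with density $\varphi(z)=\cos^2(\pi z/2)$ on $[-1,1]$. We call $\xi^t=v(x^t)+\zeta^t$ \emph{standard feedback}. We write $\EE[X;\mathcal A]$ for $\EE[X\one_{\mathcal A}]$, and $c,C$ for positive constants that are universal unless stated otherwise.

\subsection{Regret Lower Bound}
\begin{theorem}\label{thm:regret}
Suppose that a profile is $\eps$-accurate, with $\eps_t\le B/T$ for all $t>T/2$ and some $B\ge1$. Let $1/T\le\beta\le10^{-6}/B$. Then one of its learners has
\[
\EE[\textnormal{Regret}(T)]\ge\beta^2T/16
\]
on a fixed sequence of $\beta$-strongly convex quadratic costs, under standard feedback bounded by $3$.
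\end{theorem}
\begin{remark}
If $B$ is polylogarithmic in $T$, the theorem gives regret $T/\mathrm{polylog}(T)$ at a modulus $1/\mathrm{polylog}(T)$. In particular, learners with regret $O(\sqrt T)$ on all convex costs cannot be $\eps$-accurate with $\eps_t=\mathrm{polylog}(T)/t$.
\end{remark}

A \emph{drive} is a sequence $b=(b_1,\dots,b_T)$ of measurable maps $b_s:[-1,1]\to[-2,2]$. Write $\EE^b$ for expectation when each learner is run alone on the feedback
\[
\xi_i^s=x_i^s-b_s(x_i^s)+\zeta_i^s .
\]
The next lemma says that the response to a drive is at most proportional to the energy of the drive. It is the only place where accuracy is used.

\begin{lemma}[Inertia]\label{lem:inertia}
If a profile is $\eps$-accurate, then for every drive $b$, every $t\le T$ and every integer $H\in[1,T]$,
\[
\frac1N\sum_{i=1}^N\EE^b\Big[(x_i^t)^2\,;\ \sum_{s<t}b_s(x_i^s)^2\le H\Big]\le162\,\eps_tH .
\]
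\end{lemma}
The proof is in Appendix~\ref{app:inertia}.

\paragraph{Proof of Theorem~\ref{thm:regret}.}
Choose one of the $N$ learners uniformly at random, and include this choice in all probabilities. Let $n=\lceil\beta T\rceil\le2\beta T$. Consider the two cost sequences
\[
f_t(x)=\tfrac\beta2x^2,\qquad \tilde f_t(x)=\tfrac\beta2x^2-x\,\one\{t>T-n\}.
\]
The variable $Q=\sum_{t\le T-n}(x^t)^2$ has the same law under both. If $\PP(Q>n)\ge1/8$, then the expected regret on $(f_t)$ is at least $\beta n/16\ge\beta^2T/16$.

Otherwise use $(\tilde f_t)$. Its standard feedback is that of the drive $b_s(x)=(1-\beta)x+\one\{s>T-n\}$. When $Q\le n$, the energy of this drive is at most $5n\le T$. For $t>T-n$, Lemma~\ref{lem:inertia} gives
\[
\EE|x^t|\le\tfrac18+\sqrt{162\,(B/T)\,5n}\le\tfrac18+\sqrt{1620B\beta}\le\tfrac14 .
\]
The expected regret against $x=1$ is then at least $n-n/4-\beta T/2\ge\beta T/4$. In either case, some learner has at least the average regret. \done

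\section{Multi-Agent Online Learning in Strongly Monotone Games}\label{sec:MA}
In this section, we show that the delays forced by Lemma~\ref{lem:inertia} accumulate across agents. We make no assumption about regret.

\subsection{Finite-Time Last-Iterate Lower Bound}
\begin{theorem}\label{thm:main}
There is a universal constant $C_0\ge1$ with the following property. Let a profile of $N$ learners be $\eps$-accurate, let $\Lambda\ge\log(2T)+\sum_{t\le T}\eps_t$, and let $0<\beta\le1/16$. Suppose that
\begin{equation}\label{eq:N}
N\ge C_0\,\beta^{-2}\Lambda^2e^{C_0\beta\Lambda}.
\end{equation}
Then there is a $\beta$-strongly monotone game on $[-1,1]^N$ whose gradient field is $2$-Lipschitz and whose standard feedback is $3\sqrt N$-bounded, such that under this feedback
\[
\PP\Big(\|x^t-x^\star\|^2\ge\frac N{32}\,e^{-C_0\beta\Lambda}\ \text{ for all }t\le T\Big)\ge\frac12 .
\]
\end{theorem}
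\begin{remark}
Take $\eps_t=B/t$ with $B\ge1$. The error at modulus $\beta$ is then at least $cD^2T^{-CB\beta}$. Thus the slow rate of OGD with an overestimated modulus is shared by all uncoupled dynamics. For $\beta$ of order $1/\Lambda$, the error stays above $cD^2$ through round $T$. Under \textnormal{(B)}, this takes only $O(\Lambda^4)$ agents.
\end{remark}

The proof rests on a bound for how much of a hidden sign an agent can pass on. Regard $b\in[-1,1]^T$ as a drive made of constant maps, and define
\[
\mu_i^t(b)=\tfrac12\big(\EE^{b}x_i^t-\EE^{-b}x_i^t\big).
\]
This is the mean of $\sigma x_i^t$ when agent $i$ is driven by $\sigma b$ and $\sigma$ is a uniform random sign.

\begin{lemma}[Transmission]\label{lem:transmit}
Let $w_t=25920\,\eps_t$. If a profile is $\eps$-accurate, then for all $b\in[-1,1]^T$ and $t\le T$,
\[
\frac4N\sum_{i=1}^N|\mu_i^t(b)|\le\Big(w_t\sum_{s<t}b_s^2\Big)^{1/2}.
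\]
\end{lemma}
The proof is in Appendix~\ref{app:transmit}. The right-hand side vanishes with the energy of $b$, unlike the bound in Lemma~\ref{lem:inertia}. This allows us to iterate it.

\begin{lemma}\label{lem:iterate}
Let $W=\sum_{t\le T}w_t$. Suppose that $Z_0^t\le1$ and $Z_j^t\le w_t\sum_{s<t}Z_{j-1}^s$ for all $t\le T$ and $1\le j\le J$. If $J\ge e^2W$, then $Z_J^t\le Te^{-J}$ for all $t\le T$.
\end{lemma}
\noindent\emph{Proof.} Unrolling the recursion gives
\[
Z_J^t\le T\sum_{s_1<\dots<s_{J-1}<t}w_{s_1}\cdots w_{s_{J-1}}w_t\le T\,\frac{W^J}{J!}\le T\Big(\frac{eW}{J}\Big)^J .
\]
The last expression is at most $Te^{-J}$. \done

\paragraph{Proof of Theorem~\ref{thm:main}.}
Set
\[
L=2\lceil2\cdot10^5\Lambda\rceil,\qquad M=\lfloor N/(2L)\rfloor,\qquad\rho=e^{-2\beta L},\qquad\delta=\beta\rho/4 .
\]
Then $L/2\ge e^2W$ and $\sqrt Te^{-L/8}\le1/8$. If $C_0$ is large enough, \eqref{eq:N} implies
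\begin{equation}\label{eq:M}
ML\ge N/4,\qquad M\delta^2/2\ge\log(2LT),
\end{equation}
and we also have $\rho^2\ge e^{-C_0\beta\Lambda}$.

\emph{Step 1: a random game.} Fix $M$ disjoint groups of $2L$ agents, and order each group uniformly at random. For $j\le L$, \emph{layer} $I_j$ consists of the $j$th agent of every group. Give each agent a uniform sign $\sigma_i$. All of these choices are independent. Define
\[
y_j(x)=\frac1M\sum_{i\in I_j}\sigma_ix_i,\qquad b_1(x)=1,\qquad b_{j+1}(x)=(1-\beta)\big(y_j(x)-\delta\big)_+ .
\]
An agent $i\in I_j$ has cost $\frac12(x_i-\sigma_ib_j(x))^2$. An agent in no layer has cost $\frac12x_i^2$.

The gradient field is $v(x)=x-\Psi(x)$, where $\Psi_i=\sigma_ib_j$ for $i\in I_j$ and $\Psi_i=0$ otherwise. By the Cauchy--Schwarz inequality,
\[
\|\Psi(x)-\Psi(x')\|^2\le(1-\beta)^2M\sum_j\big(y_j(x)-y_j(x')\big)^2\le(1-\beta)^2\|x-x'\|^2 .
\]
So $v$ is $\beta$-strongly monotone and $2$-Lipschitz. Each coordinate of the standard feedback lies in $[-3,3]$.

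The equilibrium is $x_i^\star=\sigma_iy_j^\star$ on $I_j$, where $y_1^\star=1$ and $y_{j+1}^\star=(1-\beta)(y_j^\star-\delta)_+$. Since $y_{j+1}^\star+\delta/\beta\ge(1-\beta)(y_j^\star+\delta/\beta)$,
\begin{equation}\label{eq:eq}
y_j^\star\ge(1-\beta)^L-\delta/\beta\ge3\rho/4\qquad\text{for all }j\le L .
\end{equation}

\emph{Step 2: one layer.} Write $y_j^t=y_j(x^t)$ and $b_j^t=b_j(x^t)$. Condition on the identities, signs, seeds and noises of the agents in layers $1,\dots,j-1$. Influence runs only from one layer to the next, so this fixes the whole sequence $b_j=(b_j^1,\dots,b_j^T)\in[0,1]^T$.

Under this conditioning, the $M$ summands $\sigma_ix_i^t$ of $y_j^t$ are independent and lie in $[-1,1]$. The summand from a given group belongs to an agent chosen uniformly among at least $L$ unused members of the group, and she is driven by $\sigma_ib_j$. The conditional mean of $y_j^t$ is therefore at most
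\begin{equation}\label{eq:mean}
\frac1{ML}\sum_{i=1}^N|\mu_i^t(b_j)|\le\Big(w_t\sum_{s<t}(b_j^s)^2\Big)^{1/2},
\end{equation}
by \eqref{eq:M} and Lemma~\ref{lem:transmit}. By Hoeffding's inequality, $y_j^t$ exceeds its conditional mean by more than $\delta$ with probability at most $e^{-M\delta^2/2}\le1/(2LT)$. Hence, with probability at least $1/2$,
\begin{equation}\label{eq:good}
(y_j^t-\delta)_+^2\le w_t\sum_{s<t}(b_j^s)^2\qquad\text{for all }j\le L,\ t\le T .
\end{equation}
By averaging, we can fix the layers and signs so that \eqref{eq:good} holds with probability at least $1/2$ over the seeds and noises. This fixes the game.

\emph{Step 3: all layers.} Assume \eqref{eq:good}. Put $Z_0^t=1$ and $Z_j^t=(y_j^t-\delta)_+^2$. Since $(b_j^s)^2\le Z_{j-1}^s$, Lemma~\ref{lem:iterate} applies. For $j>L/2$ and all $t\le T$ it gives
\[
y_j^t\le\delta+\sqrt Te^{-L/4}\le\delta+\tfrac18e^{-L/8}\le\rho/4,
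\]
where we used $\beta\le1/16$. Together with \eqref{eq:eq} and the Cauchy--Schwarz inequality, this yields
\[
\|x^t-x^\star\|^2\ge M\sum_{j>L/2}(y_j^\star-y_j^t)^2\ge\frac{ML}2\cdot\frac{\rho^2}4\ge\frac N{32}\,\rho^2 ,
\]
as claimed. \done

\subsection{Applications: The Price of Adaptivity and the Exponential Terms}
Fix $G=9\sqrt N$ and $\kappa\in[1,\infty]$. Define the \emph{overhead} of a profile as
\[
\sup\ \frac{\EE\|x^t-x^\star\|^2}{G^2/(\beta^2t)} .
\]
The supremum is over $t\le T$, positive $\beta\ge1/\kappa$, all $\beta$-strongly monotone games on $[-1,1]^N$, and all $G$-bounded feedback. Necessarily $\beta\le9$. Let $\Pi(N,T,\kappa)$ be the infimum of the overhead over all profiles, which may depend on $N$, $T$ and $\kappa$.

\begin{theorem}\label{thm:price}
For all sufficiently large $T$ and all $N\ge T^2$,
\[
\Pi(N,T,\infty)=\Theta\big((T/\log^2T)^{1/3}\big),\qquad\Pi(N,T,\kappa)=\Theta(\kappa)\quad\text{for }1\le\kappa\le T^{1/4},
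\]
with universal constants. Both orders are attained by OGD with step sizes $P/t$, with $P=(T/\log^2T)^{1/3}$ and $P=\kappa$ respectively.
\end{theorem}
\noindent\emph{Proof.} \emph{Upper bounds.} We use Proposition~\ref{prop:OGD} with $\theta=\beta P$. If $\theta\ge1$, the ratio in the definition of the overhead is at most $12\theta\le108P$. This settles the case of finite $\kappa$. Now let $P=(T/\log^2T)^{1/3}$ and $z=T/(2P^2)$, so that $\log z\ge\frac14\log T$ for large $T$. If $\theta<1$, the ratio is at most
\[
6\beta^2t\,(2P^2/t)^{\theta/2}\le12\,\theta^2z^{1-\theta/2}\le Cz/\log^2z\le CP .
\]

\emph{Lower bounds.} The first action cannot be close to both of the equilibria of $v(x)=x\pm\one$, so every overhead is at least $1/81$. It therefore suffices to bound any $P\ge1$ that is at least the overhead of a given profile. Such a profile satisfies (A) with $\eps_t=P/t$, and we may take $\Lambda=4P\log T$. Whenever Theorem~\ref{thm:main} applies to some $\beta\ge1/\kappa$, it gives
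\begin{equation}\label{eq:P}
P\ge c\,\beta^2T\,e^{-C_0\beta\Lambda}.
\end{equation}
For $\kappa=\infty$ we may assume $P\le T^{1/3}$. Take $\beta=1/\Lambda$. Then \eqref{eq:N} holds for large $T$, and \eqref{eq:P} becomes $P^3\ge cT/\log^2T$.

For $\kappa\le T^{1/4}$, suppose that $P\le\kappa/(32C_0)$, and take $\beta=1/\kappa$. Then $e^{C_0\beta\Lambda}\le T^{1/8}$, and the right-hand side of \eqref{eq:N} is at most $C_0T^{9/8}\log^2T\le N$. So \eqref{eq:P} gives $P\ge cT^{3/8}>\kappa$ for large $T$, a contradiction. \done

\medskip
Next we turn to learners that, like \textsf{AdaOGD}, know nothing except the horizon.

\begin{corollary}\label{cor:exp}
Fix $a,k\ge0$. Suppose that all agents use a learner on $[-1,1]$ that depends only on $T$, and that for all $T\ge3$ and $t\le T$,
\begin{equation}\label{eq:guar}
\EE\|x^t-x^\star\|^2\le\Gamma(\beta)\,N^k\,(G^2+D^2)\,\frac{\log^aT}{t}
\end{equation}
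for all $N$, $G$ and $\beta\in(0,1]$, all $\beta$-strongly monotone games on $[-1,1]^N$ and all $G$-admissible feedback. Here $\Gamma\ge1$ is a finite function. Then the following hold, with constants depending on $a$, $k$ and $\Gamma(1)$.
\begin{enumerate}
\item We have $a>0$, and $\Gamma(\beta)\ge\exp(c\beta^{-1/a})$ for all sufficiently small $\beta$.
\item Suppose also that, for some $a'$, the learner has expected regret at most $\Gamma'(\beta)\log^{a'}T$ for $\beta$-strongly convex costs and unbiased feedback bounded by $3$. Then $\Gamma'(\beta)\ge\exp(c\beta^{-1/a})$ for all sufficiently small $\beta$.
\end{enumerate}
Conversely, for $a>0$, OGD with step sizes $\log^aT/t$ satisfies \eqref{eq:guar} with $k=0$ and $\Gamma(\beta)=12/\beta+\exp(\beta^{-1/a})$.
\end{corollary}
\noindent\emph{Proof.} The case $N=\beta=1$ of \eqref{eq:guar} gives (B) with $\eps_t=2\Gamma(1)\log^aT/t$. We may thus take $\Lambda=C'\log^{a+1}T$ with $C'=6\Gamma(1)$. Let $\nu=1/(2k+2)$, and suppose that $\beta\le1/16$ and $C_0C'\beta\log^aT\le\nu$. Apply Theorem~\ref{thm:main} with $N=\lceil C_0\beta^{-2}\Lambda^2T^\nu\rceil$. In the resulting game $G^2+D^2=13N$, so
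\[
\frac{T^{-\nu}}{64}\le13\,\Gamma(\beta)N^k\,\frac{\log^aT}T,\qquad\text{and hence}\qquad\Gamma(\beta)\ge\frac{c\,\beta^{2k}\sqrt T}{(\log T)^{a+2k(a+1)}} .
\]
If $a=0$, fixing a small $\beta$ and letting $T\to\infty$ gives a contradiction. If $a>0$, the choice $T=\lfloor\exp((\nu/(C_0C'\beta))^{1/a})\rfloor$ proves the first claim.

For the second claim, apply Theorem~\ref{thm:regret} with $B=4\Gamma(1)\log^aT$ and the largest $T$ for which $\beta\le10^{-6}/B$. This gives $\Gamma'(\beta)\ge\beta^2T/(16\log^{a'}T)$.

For the converse, use Proposition~\ref{prop:OGD} when $\beta\log^aT\ge1$. Otherwise $t\le T<\exp(\beta^{-1/a})$, and the trivial bound $D^2$ suffices. \done

\section{Extensions to Common-Interest Games and Coordinated Learning}
In this section, we identify the source of the difficulty. It remains when all agents have the same cost, and it disappears when they share a step size.

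\subsection{Common-Interest Games}
If every agent has the same cost $F$, then $v=\nabla F$, and strong monotonicity is strong convexity. A profile is then an arbitrary \emph{coordinate-wise} stochastic gradient method: each coordinate is updated from the history of its own partial derivatives. Diagonal AdaGrad and Adam, projected onto a box, are examples.

\begin{theorem}\label{thm:potential}
There is a universal constant $C_1$ with the following property. Let the profile and $\Lambda$ be as in Theorem~\ref{thm:main}, let $0<\beta\le2^{-12}$, and suppose that $N/\log(2N)\ge C_1T\Lambda\beta^{-2}e^{C_1\sqrt\beta\Lambda}$. Then there is a $\beta$-strongly convex function $F$ on $[-1,1]^N$, with $2$-Lipschitz gradient and $3\sqrt N$-bounded standard feedback, such that under this feedback
\[
\PP\Big(\|x^t-x^\star\|^2\ge\frac N{32}\,e^{-C_1\sqrt\beta\Lambda}\ \text{ for all }t\le T\Big)\ge\frac12 .
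\]
As a consequence, for large $T$, $N\ge T^3$ and $\kappa=\infty$, every profile has overhead $\Omega((T/\log^4T)^{1/5})$ on common-interest games alone.
\end{theorem}
Influence now runs in both directions, so we cannot condition on the earlier layers. In Appendix~\ref{app:potential} we replace that step with a bound that is uniform over drives.

\subsection{Coordinated Learning with a Shared Step Size}
We return to general action sets and assume that $G$ and $D$ are known. In Algorithm~\ref{alg:shared}, the agents run OGD in blocks. After each block, a coordinator compares the length of the joint displacement with a radius $r$ and broadcasts the result. To do this, it needs one scalar from each agent.

\begin{algorithm}[!t]
\caption{\textsf{SharedOGD}($x^1,G,D,T$)}\label{alg:shared}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $\ell=2+\lceil\frac12\log_2T\rceil$, $r_{\min}=2^{1-\ell}D$ and $r=D$.
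\FOR{epoch $k=0,1,2,\ldots$, until round $T$ is reached,}
\STATE set $n\leftarrow16\cdot2^k$.
\FOR{block $=1,\ldots,12\ell$}
\STATE for $n$ rounds, each agent updates $x_i^{t+1}\leftarrow\PCal_{\XCal_i}(x_i^t-\eta\xi_i^t)$ with $\eta=r/(G\sqrt n)$.
\STATE let $\Delta$ be the change in the joint action over these $n$ rounds.
\STATE set $r\leftarrow2r$ if $\|\Delta\|\ge16r$, and $r\leftarrow\max\{r/2,r_{\min}\}$ otherwise.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:shared}
Let $T\ge16$. Algorithm~\ref{alg:shared} broadcasts $O(\log^2T)$ bits. For every $N$ and $\beta$, every $\beta$-strongly monotone game and every $G$-admissible feedback, it satisfies
\[
\EE\|x^t-x^\star\|^2\le\frac{C\,G^2\log^2T}{\beta^2t}\qquad\text{for all }t\le T .
\]
\end{theorem}
\begin{remark}
This covers every instance in the definition of $\Pi(N,T,\infty)$. The polynomial price in Theorem~\ref{thm:price} is therefore caused by uncoupledness.
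\end{remark}

The proof uses a descent inequality for one block. In an epoch with block length $n$, put $s=G/(\beta\sqrt n)$. Let $h(r)$ be the number of elements of $\{D,D/2,\dots,r_{\min}\}$ that lie in $[r,s)$, and define
\[
\Phi(x,r)=\big(1+h(r)/\ell\big)\|x-x^\star\|^2+r^2 .
\]
\begin{lemma}\label{lem:block}
Suppose that a block with $n\le T$ takes the state $(x,r)$ to $(x',r')$. Conditionally on the history at its start,
\[
\EE\,\Phi(x',r')\le\Big(1-\frac1{4\ell}\Big)\Phi(x,r)+C_2s^2,\qquad C_2=20006 .
\]
\end{lemma}
The proof is in Appendix~\ref{app:block}.

\paragraph{Proof of Theorem~\ref{thm:shared}.}
There are $O(\log T)$ epochs of $12\ell$ blocks each. Every epoch $k$ that starts by round $T$ has block length $n_k\le T$. Let $s_k$ be its value of $s$.

Put $Y=\|x-x^\star\|^2+r^2$, so that $Y\le\Phi\le2Y$. Let $Y_k$ be the mean of $Y$ at the start of epoch $k$. By Lemma~\ref{lem:block}, after $m$ blocks of this epoch,
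\begin{equation}\label{eq:epoch}
\EE Y\le2\big(1-\tfrac1{4\ell}\big)^mY_k+4C_2\ell s_k^2 .
\end{equation}
Taking $m=12\ell$ gives $Y_{k+1}\le Y_k/4+4C_2\ell s_k^2$. We have $s_{k+1}^2=s_k^2/2$ and $Y_0\le2D^2\le128s_0^2$, so induction yields $Y_k\le16C_2\ell s_k^2$. By \eqref{eq:epoch}, $\EE Y\le36C_2\ell s_k^2$ at the start of each block of epoch $k$. By \eqref{eq:inblock}, the same quantity bounds $\EE\|x^t-x^\star\|^2$ throughout the block. Finally, every round $t$ of epoch $k$ satisfies $t\le24\ell n_k$, and so $s_k^2\le24\ell G^2/(\beta^2t)$. \done

\section{Discussion}
In large strongly monotone games with noisy feedback, uncoupled agents cannot do better in the worst case than to guess the modulus. The exponential terms in the bounds of \citet{JLZ} are thus a feature of the problem.

Three assumptions are essential to our lower-bound proofs. First, accuracy is required at every round. We say nothing about a point that is returned once, at a horizon known in advance. Second, the noise in the reference game may be distributed unevenly over rounds and agents, as the usual joint bound permits. Our argument does not apply to learners that only need to handle identically distributed noise, or whose guarantee is stated in terms of a separate almost-sure bound for each agent. Third, the agents share no secret randomness, with which they might authenticate messages sent through their actions.

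Two quantitative questions remain. For common-interest games, we have only shown that the exponent of $T$ in the price lies between $1/5$ and $1/3$. We also do not know how many broadcast bits are necessary for a polylogarithmic overhead.

\appendix

\section{Basic Proposition}
Consider the OGD step $x^{t+1}=\PCal_\XCal(x^t-\eta_t\xi^t)$ in a $\beta$-strongly monotone game, and put $e^t=x^t-x^\star$. Since the projection $\PCal_\XCal$ is nonexpansive,
\begin{equation}\label{eq:step}
\|e^{t+1}\|^2\le(1-2\beta\eta_t)\|e^t\|^2+\eta_t^2\|\xi^t\|^2-2\eta_t\langle\xi^t-v(x^t),e^t\rangle .
\end{equation}
The following consequence is standard. We include the proof for the constants.

\begin{proposition}\label{prop:OGD}
Let $\eta_t=P/t$, $\theta=\beta P$ and $d_t=\EE\|e^t\|^2$, and let the feedback be $G$-admissible. If $\theta\ge1$, then $d_t\le12\theta G^2/(\beta^2t)$. If $\theta\le1$ and $P\ge2$, then $d_t\le(D^2+5G^2)(2P^2/t)^{\theta/2}$.
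\end{proposition}
\noindent\emph{Proof.} We have $d_t\le D^2\le4G^2/\beta^2$ and $d_{t+1}\le(1-2\theta/t)d_t+P^2G^2/t^2$.

Let $\theta\ge1$ and $K=12\theta G^2/\beta^2$. The claim is trivial for $t\le3\theta$. If it holds at some $t\ge2\theta$, then $d_{t+1}\le K/t-(2-\frac1{12})\theta K/t^2\le K/(t+1)$.

Let $\theta\le1$ and $t_0=\lceil P^2\rceil$. The claim is trivial for $t\le t_0$. For $t>t_0$, unroll the recursion from $t_0$, using $\prod_{j=m}^{t-1}(1-2\theta/j)\le(m/t)^{\theta/2}$ for $m\ge t_0$:
\[
d_t\le(t_0/t)^{\theta/2}\Big(D^2+P^2G^2\sum_{m\ge t_0}\frac{(2m/t_0)^{1/2}}{m^2}\Big)\le(t_0/t)^{\theta/2}(D^2+5G^2).
\]
Since $t_0\le2P^2$, the claim follows. \done

\section{Proof of Lemma~\ref{lem:inertia}}\label{app:inertia}
We build unbiased feedback for the reference game that imitates the drive for a set $I$ of agents. For $i\in I$, let $\tilde b_i^s=b_s(x_i^s)$ if $\sum_{r\le s}b_r(x_i^r)^2\le H$, and let $\tilde b_i^s=0$ otherwise. Then $\sum_s(\tilde b_i^s)^2\le H$. Define
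\[
p_i^s=\frac14\Big(\frac{(\tilde b_i^s)^2}H+\frac1T\Big),\qquad\omega_i^s=\Big(\frac{\tilde b_i^s}{p_i^s}\Big)^2 .
\]
These numbers satisfy
\begin{equation}\label{eq:spike}
\sum_{s\le T}p_i^s\le\frac12,\qquad p_i^s\omega_i^s\le4H,\qquad\omega_i^s\le16HT .
\end{equation}

In round $s$, use fresh randomness to draw $J^s\in\{0,1\}^I$ with conditional mean $p^s$ and
\begin{equation}\label{eq:round}
\sum_{i\in I}J_i^s\omega_i^s\le\sum_{i\in I}p_i^s\omega_i^s+\max_{i\in I}\omega_i^s .
\end{equation}
This is possible. The point $p^s$ is a mixture of vertices of the polytope $\{q\in[0,1]^I:\langle\omega^s,q\rangle=\langle\omega^s,p^s\rangle\}$. Each vertex has at most one fractional coordinate, which we round at random.

Give agent $i\in I$ the feedback
\[
\xi_i^s=x_i^s+\zeta_i^s-\tilde b_i^s+J_i^s\,\tilde b_i^s/p_i^s ,
\]
and give all other agents standard feedback. This feedback is unbiased for $v(x)=x$.

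Condition on all seeds and all $\zeta$'s. This fixes the trajectory $\hat x_i$ that learner $i$ would follow under the drive $b$. By \eqref{eq:spike} and a union bound, $J_i^s=0$ for all $s$ with conditional probability at least $1/2$. If this happens and $\sum_{s<t}b_s(\hat x_i^s)^2\le H$, then $x_i^t=\hat x_i^t$ by induction on the round. Hence
\begin{equation}\label{eq:couple}
\EE^b\Big[(x_i^t)^2\,;\ \sum_{s<t}b_s(x_i^s)^2\le H\Big]\le2\,\EE(x_i^t)^2\qquad(i\in I),
\end{equation}
where the right-hand side refers to the reference game with the feedback above.

\emph{Case} (A). Suppose that $|I|\le\lceil N/H\rceil$. By \eqref{eq:spike} and \eqref{eq:round},
\[
\sum_{i\in I}J_i^s\omega_i^s\le4(N+H)+16T^2\le24N .
\]
Thus $\|\xi^s\|\le4\sqrt N+\sqrt{24N}\le9\sqrt N$. By (A), the sum of \eqref{eq:couple} over $i\in I$ is at most $162N\eps_t$. We can cover all agents with $H$ such sets, which proves the lemma.

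\emph{Case} (B). Run learner $i$ alone, with $I=\{i\}$. The conditional second moment of her feedback is at most $2+p_i^s\omega_i^s\le6H$. By (B) with $G^2=6H$, the right-hand side of \eqref{eq:couple} is at most $12\eps_tH$. \done

\medskip
When the maps $b_s$ are constant, the noise $\xi^s-x^s$ above does not depend on the actions and is independent across rounds. Theorems~\ref{thm:main} and~\ref{thm:potential} use accuracy only against noise of this kind.

\section{Proof of Lemma~\ref{lem:transmit}}\label{app:transmit}
Let $Q=\sum_{s<t}b_s^2$. The action $x_i^t$ is a function of the seed and of the variables $z_s=\xi_i^s-x_i^s$ for $s<t$. It is the same function under the drives $b$ and $-b$. Under $\pm b$, the vector $z$ is independent of the seed and has density $f_\pm(z)=\prod_{s<t}\varphi(z_s\pm b_s)$.

The function $\sqrt\varphi$, extended by zero, is absolutely continuous and satisfies $\int((\sqrt\varphi)')^2=\pi^2/4$. Translating it by $2b_s$ therefore changes it by at most $\pi|b_s|$ in $L^2$. Squared Hellinger distance is subadditive over products, so $\int(\sqrt{f_+}-\sqrt{f_-})^2\le\pi^2Q$.

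Put $m_i=\frac12\big(\EE^b(x_i^t)^2+\EE^{-b}(x_i^t)^2\big)$. With integrals taken over both $z$ and the seed, the Cauchy--Schwarz inequality gives
\[
\mu_i^t(b)^2\le\frac14\int(x_i^t)^2\big(\sqrt{f_+}+\sqrt{f_-}\big)^2\cdot\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\pi^2Q\,m_i .
\]
Jensen's inequality also gives $\mu_i^t(b)^2\le m_i$. Applying Lemma~\ref{lem:inertia} to $\pm b$ with $H=\max\{1,\lceil Q\rceil\}$, we obtain
\[
\frac1N\sum_i\mu_i^t(b)^2\le162\,\eps_tH\min\{1,\pi^2Q\}\le1620\,\eps_tQ .
\]
One more application of the Cauchy--Schwarz inequality finishes the proof, since $16\cdot1620=25920$. \done

\section{Proof of Theorem~\ref{thm:potential}}\label{app:potential}
Set $L=4\lceil2\cdot10^5\Lambda\rceil$, $M=\lfloor N/(2L)\rfloor$, $\gamma=e^{-4\sqrt\beta}$, $\rho=\gamma^L$ and $\delta=\beta\rho/4$. Then $L/4\ge e^2W$, $\sqrt Te^{-L/16}\le1/8$ and $\rho\ge e^{-L/16}$. If $C_1$ is large enough, then $\rho^2\ge e^{-C_1\sqrt\beta\Lambda}$, and the assumption on $N$ gives
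\begin{equation}\label{eq:M2}
ML\ge N/4,\qquad LT\,(5NT)^T\,e^{-M\delta^2/2}\le1/4 .
\end{equation}

\paragraph{The cost.}
Draw layers and signs, and define $y_1,\dots,y_L$, as in the proof of Theorem~\ref{thm:main}. Put $y_0=y_{L+1}=1$ and
\[
q_j=(y_{j-1}+y_j-2\delta)_+,\qquad F(x)=\frac12\|x\|^2-\frac{(1-\beta)M}8\sum_{j=1}^{L+1}q_j^2 .
\]
For $i\in I_j$ we have $\partial_iF=x_i-\sigma_ib_j$, where now $b_j=\frac{1-\beta}4(q_j+q_{j+1})\in[0,1]$. The map $y\mapsto b(y)$ on $[-1,1]^L$ is order-preserving and $(1-\beta)$-Lipschitz in the Euclidean norm. As before, it follows that $F$ is $\beta$-strongly convex and that $\nabla F$ is $2$-Lipschitz. The minimizer is $x_i^\star=\sigma_iy_j^\star$ on $I_j$, where $y^\star$ is the fixed point of $b$.

Let $\underline y_j=\gamma^j-\delta/\beta$. We have $\frac{1-\beta}4(\gamma^{-1}+2+\gamma)=(1-\beta)\cosh^2(2\sqrt\beta)\ge1$, and so
\[
b_j(\underline y)\ge\gamma^j-(1-\beta)(\delta/\beta+\delta)\ge\underline y_j .
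\]
The iterates of $b$ started at $\underline y$ therefore increase to $y^\star$. Hence $y_j^\star\ge3\rho/4$ for all $j\le L$.

\paragraph{Rounding.}
Consider an auxiliary process in which $b_j^t$ is replaced in the feedback by $\bar b_j^t$, obtained by rounding down to a multiple of $1/(4NT)$. The density $\varphi$ has total variation $2$, so shifting it by $u$ changes the law by at most $|u|$ in total variation distance. Coupling round by round shows that the laws of the true and auxiliary trajectories are within $1/4$ in total variation.

\paragraph{A uniform bound.}
Let $b\in[0,1]^T$ be a fixed sequence on this grid. Let $\hat y_j^t(b)$ be the value that $y_j^t$ takes if each $i\in I_j$ is driven by $\sigma_ib$, using her own seed and noise. It is an average of $M$ independent terms, one from each group. As in \eqref{eq:mean}, its mean is at most $(w_t\sum_{s<t}b_s^2)^{1/2}$. There are at most $(5NT)^T$ grid sequences. By Hoeffding's inequality and \eqref{eq:M2}, with probability at least $3/4$,
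\[
\big(\hat y_j^t(b)-\delta\big)_+^2\le w_t\sum_{s<t}b_s^2\qquad\text{for all }j,\ t\text{ and all grid sequences }b .
\]
Fix layers and signs for which this has probability at least $3/4$, and work on this event.

In the auxiliary process, $y_j^t=\hat y_j^t(\bar b_j)$ for the realized sequence $\bar b_j$. Put $z_j^t=(y_j^t-\delta)_+$. Since $q_j\le z_{j-1}+z_j$, we have $\bar b_j^t\le\max\{z_{j-1}^t,z_j^t,z_{j+1}^t\}$. Therefore
\[
Z_m^t=\max\{(z_j^t)^2:\ m\le j\le L+1-m\}
\]
satisfies the hypothesis of Lemma~\ref{lem:iterate} with $J=L/4$. At least $L/2$ layers thus have $y_j^t\le\delta+\sqrt Te^{-L/8}\le\rho/4$ for all $t\le T$. As in Step 3 of the proof of Theorem~\ref{thm:main}, this gives $\|x^t-x^\star\|^2\ge N\rho^2/32$ for all $t\le T$. Passing back to the true process costs at most $1/4$ in probability.

\paragraph{The overhead.}
Suppose that a profile has overhead at most $P\in[1,T^{1/5}]$ on common-interest games. The reference game has the gradient field of the common cost $\frac12\|x\|^2$, so (A) holds with $\eps_t=P/t$. Take $\Lambda=4P\log T$ and $\beta=\Lambda^{-2}$. For large $T$ and $N\ge T^3$, the first part applies and gives $P\ge c\beta^2T$. That is, $P^5\ge cT/\log^4T$. \done

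\section{Proof of Lemma~\ref{lem:block}}\label{app:block}
Put $A=\|x-x^\star\|^2$, $A'=\|x'-x^\star\|^2$ and $\psi=1+h(r)/\ell\in[1,2]$. Write $\Phi$ and $\Phi'$ for the potential before and after the block. The radius doubles only when $16r\le D$, so $r\le D$ always. From $\beta D\le2G$ and $16\le n\le T$ we get $2\beta\eta\le1$ and $r_{\min}\le s$. Also $\beta\eta n=r/s$ and $n\eta^2G^2=r^2$. By \eqref{eq:step},
\begin{equation}\label{eq:inblock}
\EE\|e^t\|^2\le A+r^2\quad\text{throughout the block},\qquad\EE A'\le e^{-2r/s}A+\min\{r^2,rs/2\}.
\end{equation}

\paragraph{Case 1: $r\ge s$.}
If the radius doubles, then $r'\le\|\Delta\|/8$. So in all cases $(r')^2\le r^2/4+s^2+(A+A')/32$, and
\[
\EE\Phi'\le\big(2+\tfrac1{32}\big)\big(e^{-2}A+\tfrac{rs}2\big)+\tfrac A{32}+\tfrac{r^2}4+s^2\le\tfrac12(A+r^2)+3s^2\le\tfrac12\Phi+3s^2 .
\]

\paragraph{Case 2: $r<s$ and $A\le10^4s^2$.}
Here $\EE\Phi'\le2(A+s^2)+4s^2\le C_2s^2$.

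\paragraph{Case 3: $r<s$ and $A>10^4s^2$.}
We show that the radius is likely to double. Unrolling \eqref{eq:step} gives $A'\le e^{-2r/s}A+U+V$, where $U=\eta^2\sum_t\|\xi^t\|^2$ and $V$ is a weighted sum of the martingale differences in \eqref{eq:step}, with weights in $[0,1]$. We have $\EE U\le r^2$. By \eqref{eq:inblock}, $\EE V^2\le4r^2(A+r^2)\le8r^2A$. Since $r\le\sqrt A/100$, it follows that $\EE[U+|V|]\le3r\sqrt A$.

Let $\mathcal B$ be the event $\|\Delta\|<16r$. On $\mathcal B$ we have $A-32r\sqrt A\le A'\le\frac32A$. Using $e^{-2r/s}\le1-r/(2s)$, we find that on $\mathcal B$,
\[
U+V\ge\frac{rA}{2s}-32r\sqrt A\ge18r\sqrt A .
\]
By Markov's inequality, $\PP(\mathcal B)\le1/6$.

Off $\mathcal B$ the radius doubles, and $h$ decreases by one because $r<s$. On $\mathcal B$, $h$ increases by at most one. Hence
\[
\EE\Phi'\le\Big(\psi-\frac1\ell\Big)(A+r^2)+\frac2\ell\cdot\frac{3A}2\cdot\frac16+4s^2\le\psi A-\frac A{2\ell}+6s^2\le\Big(1-\frac1{4\ell}\Big)\Phi+6s^2 .
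\]
The three cases prove the lemma. \done

\end{document}
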